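# A ONE-GRADIENT DAI-YUAN TYPE METHOD AND NEARLY TIGHT EVALUATION BOUNDS FOR SMOOTH MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors in $m$, the worst-case cost of finding an $\varepsilon$-Pareto critical point that is no worse than the starting point in any of $m\ge2$ objectives. Each objective may be nonconvex, has an $L$-Lipschitz gradient, and starts within $\Delta$ of its infimum. The dimension is unrestricted, one evaluation returns the value or the gradient of one objective, and $K=L\Delta/\varepsilon^2$ exceeds an absolute constant. The optimal number of evaluations has order $mK$ for deterministic methods and $\sqrt m\,K+m\sqrt K$ for randomized methods. If only gradients are charged, and the number of function values need only be bounded independently of the dimension, the orders become $\min\{m,K\}K$ and $\min\{m,K\}^{1/2}K$. The deterministic gradient bound is attained by a Dai-Yuan type method that solves no subproblem and uses one gradient per iteration.

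2020 *Mathematics Subject Classification.* 90C29, 90C26, 90C60.

*Key words and phrases.* Multiobjective optimization, Dai-Yuan method, evaluation complexity, lower bounds, randomized methods.

## 1. Introduction

We study the unconstrained multiobjective optimization problem (in short, MOP)

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top, \tag{1.1}$$

whose objectives are smooth but not necessarily convex. Descent methods for (1.1) take steps $x_{k+1}=x_k+\alpha_kd_k$ that decrease all the objectives. Fliege and Svaiter [7] used the steepest descent direction $d_k=v(x_k)$. Lucambio Pérez and Prudente [11] introduced conjugate gradient directions $d_k=v(x_k)+\beta_kd_{k-1}$.

Building on the Dai-Yuan (in short, DY) method [4] and its modification by Jiang and Jian [10], Peng, Tan and Yao [15] proposed

$$\beta_k=\frac{-\mathcal Q(x_k,v(x_k))}{\max\{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1}),\ \mu|\mathcal Q(x_k,d_{k-1})|\}},$$

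where $\mu>1$ and $\mathcal Q(x,d)=\max_i\langle\nabla F_i(x),d\rangle$. This parameter gives sufficient descent for arbitrary steps. A general convergence theorem covering such parameters was recently proved in [12].

All these methods compute $m$ gradients and solve a quadratic program at every iteration. For the test problem with $100$ objectives in [15, Table 2], seven iterations cost $1405$ gradient evaluations. In return, the final point is no worse than $x_0$ in any objective. Without that requirement, one could find a Pareto critical point by minimizing $F_1$ alone. This leads to two questions.

(i) Can the DY recursion replace both the Jacobian and the quadratic program?

(ii) How many evaluations does any method need to find $x$ with $F(x)\preceq F(x_0)$ and $\|v(x)\|\le\varepsilon$?

We answer the first question positively. The relation between $\beta_k$ and successive slopes in [15, Lemma 3.3] is algebraic and uses no line search. This suggests applying the recursion to gradients of *different objectives at the same point*.

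We answer the second question up to logarithmic factors. Suppose that each $\nabla F_i$ is $L$-Lipschitz and $F_i(x_0)-\inf F_i\le\Delta$. Let $m\ge2$, and let $K=L\Delta/\varepsilon^2$ exceed an absolute constant. In unrestricted dimension, with costs as in Definition 2.2, Theorem 5.6 gives the following optimal orders.

| | All evaluations | Gradient evaluations |
|---|---|---|
| Deterministic | $mK$ | $\min\{m,K\}\,K$ |
| Randomized | $\sqrt m\,K+m\sqrt K$ | $\min\{m,K\}^{1/2}K$ |

The first entry is exact up to absolute constants, and the others up to powers of $\ln m$. Thus no deterministic method improves on the total cost of steepest descent by more than a constant factor. Randomization saves a factor $\min\{m,K\}^{1/2}$, up to logarithms.

The closest earlier results known to us are the $O(\varepsilon^{-2})$ iteration bound of Fliege, Vaz and Vicente [8], which costs $O(mK)$ evaluations, and the lower bound $\Omega(K)$ that Sampaio [16] derived from the scalar case [2]. They leave the dependence on $m$ open. Oliveira and Takahashi [14] obtained a bound independent of $m$ for a measure of proximity to criticality. That bound does not guarantee improvement of every objective.

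Several of our tools come from scalar optimization. We use the recursive gradient estimator of [6, 13], the chain functions and rotations of [2], and a selector similar to that of [1]. Sampling with weights frozen in a ball, and hiding a link of a chain in a random component, appear in [3] for convex minimax problems. Our deterministic adversaries follow the finite-sum argument of [18]. Lower bounds with a factor $\sqrt m$ for nonconvex finite sums under mean-square smoothness are given in [6, 19]. We recall the idea of spreading a hidden direction over all components from recent work on finite sums, and claim no priority for it.

The finite-sum bounds do not transfer directly to MOPs, because a method may choose its own weights and place them all on one objective. The main new ingredient is Lemma 5.3, which forces the weights to spread while every objective keeps an initial gap $O(\Delta)$. The term $m\sqrt K$ also distinguishes MOPs from finite sums, for which $O(m+\sqrt mK)$ evaluations suffice [6].

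Section 2 defines the problem class and the costs. Section 3 presents two algorithms, and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Let $m\ge2$, $[m]=\{1,\dots,m\}$ and $e=(1,\dots,1)^\top$. The order $\preceq$ is componentwise, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. For $S\subset[m]$, we write $\mathbf 1_S$ for its indicator and $\mu(S)=\sum_{i\in S}\mu_i$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal F_m(L,\Delta)$ be the class of problems $(F,x_0)$, in all dimensions, that satisfy the following conditions.

**Condition A1.** $F_i(x_0)-\inf F_i\le\Delta$ for every $i\in[m]$.

**Condition A2.** Every $F_i$ is $L$-smooth on $\mathbb R^n$.

For a tolerance $\varepsilon>0$, put

$$\mathcal L=\{x:F(x)\preceq F(x_0)\},\qquad K=\frac{L\Delta}{\varepsilon^2},\qquad \bar m=\min\{m,K\},\qquad \Gamma=\sqrt{2L\Delta}.$$

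We assume $K\ge1$ throughout. The vector $-v(x)$ is the element of least norm in the convex hull of $\nabla F_1(x),\dots,\nabla F_m(x)$. Consequently,

$$\mathcal Q(x,v(x))\le-\|v(x)\|^2,\qquad \mathcal Q(x,d)\ge-\|v(x)\|\,\|d\|\quad\text{for all }d. \tag{2.1}$$

The point $x$ is Pareto critical exactly when $v(x)=0$ [7].

**Definition 2.1.** A point $x$ is an *$\varepsilon$-solution* if $x\in\mathcal L$ and $\|v(x)\|\le\varepsilon$.

**Definition 2.2.** A *method* knows $m,n,L,\Delta,\varepsilon,x_0$. It makes adaptive queries, each returning one value $F_i(x)$ or one gradient $\nabla F_i(x)$, and then outputs a point. Its total number of queries must have a finite bound that is independent of $n$ and of the answers.

On every problem in $\mathcal F_m(L,\Delta)$, a deterministic method must output an $\varepsilon$-solution. A randomized method, assumed measurable, must do so with probability at least $1/2$. The least possible bounds on the total number of queries are denoted by $N^{\rm det}$ and $N^{\rm ran}$. The least possible bounds on the number of gradient queries are denoted by $N_g^{\rm det}$ and $N_g^{\rm ran}$.

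**Proposition 2.3.** *Under Conditions A1 and A2, the following statements hold.*

(i) *$\|\nabla F_i(x)\|\le\Gamma$ for all $x\in\mathcal L$ and $i\in[m]$.*

(ii) *If $\|v(x)\|>\varepsilon$, the step $x\mapsto x+v(x)/L$ decreases every objective by more than $\varepsilon^2/(2L)$. Hence $N^{\rm det}\le m(2K+1)$.*

(iii) *The four complexities depend only on $m$ and $K$, and are nondecreasing in both.*

*Proof.* Smoothness gives $\|\nabla F_i(x)\|^2\le2L(F_i(x)-\inf F_i)$, which proves (i). Statement (ii) follows from (2.1) and smoothness. Two triples $(L,\Delta,\varepsilon)$ with the same $K$ are related by scaling the variables and the values. Increasing $\Delta$ enlarges the class, and $m$ can be increased by repeating an objective. This proves (iii). $\square$

## 3. A one-gradient DY type method and a randomized method for MOPs

The first algorithm uses function values to find an objective that rejects a trial step. Only that objective is differentiated.

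**Algorithm 1 (one-gradient DY)**

*Step 0.* Set $x=x_0$.

*Step 1.* Set $k=0$, $g_0=\nabla F_1(x)$, $d_0=-g_0$ and $s_0=1$.

*Step 2.* If $\|d_k\|\le\varepsilon s_k$, return $x$.

*Step 3.* Put $q_k=-\langle g_k,d_k\rangle$ and $\alpha_k=q_k/(2L\|d_k\|^2)$. If

$$F(x+\alpha_kd_k)\preceq F(x)-\tfrac14\alpha_kq_ke, \tag{3.1}$$

replace $x$ by $x+\alpha_kd_k$ and go to Step 1.

*Step 4.* Choose an index $i$ that violates (3.1). Put $g_{k+1}=\nabla F_i(x)$ and

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\langle g_{k+1}-g_k,d_k\rangle},\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad s_{k+1}=1+\beta_{k+1}s_k.$$

Increase $k$ by one and go to Step 2.

**Remark 3.1.** (i) A *cycle* runs from a visit to Step 1 until the next visit or termination. Gradients already computed in the current cycle are reused. By (3.1), the point $x$ always lies in $\mathcal L$.

(ii) Improving a direction through unsuccessful trials goes back to Wolfe's conjugate subgradient method [17]; see [9] for MOPs. The resulting order $\varepsilon^{-4}$ is familiar from weakly convex minimization [5]. Section 5 shows that it is nearly optimal here for deterministic methods when $m\ge K$.

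**Lemma 3.2.** *Under Conditions A1 and A2, Algorithm 1 is well defined, and $-d_k/s_k$ is a convex combination of the gradients at $x$. If $g_k=0$, then $d_k=0$. Otherwise $q_k=-\langle g_k,d_k\rangle$ is positive and*

$$\|d_k\|^2\le\frac32q_ks_k,\qquad \frac{s_k}{q_k}\ge\frac{k+1}{2\Gamma^2}. \tag{3.2}$$

*Proof.* The assertions hold for $k=0$, since $q_0=\|g_0\|^2\le\Gamma^2$. Suppose that they hold for $k$ and that Step 4 is reached. Then $d_k\ne0$, so $q_k>0$. For the violating index,

$$-\tfrac14\alpha_kq_k<F_i(x+\alpha_kd_k)-F_i(x)\le\alpha_k\langle g_{k+1},d_k\rangle+\tfrac14\alpha_kq_k.$$

Thus $r=\langle g_{k+1},d_k\rangle/q_k>-1/2$. This inequality plays the role of the Wolfe curvature condition. The denominator of $\beta_{k+1}$ equals $(1+r)q_k>0$. Hence $\beta_{k+1}\ge0$, and the assertion about convex combinations is preserved.

If $g_{k+1}=0$, then $d_{k+1}=0$. Otherwise,

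$$q_{k+1}=\|g_{k+1}\|^2-\beta_{k+1}rq_k=\beta_{k+1}q_k=\frac{\|g_{k+1}\|^2}{1+r}\in(0,2\Gamma^2].$$

It follows that $s_{k+1}/q_{k+1}=s_k/q_k+1/q_{k+1}$, which gives the second inequality in (3.2). The first follows from

$$\|d_{k+1}\|^2=(1-r)q_{k+1}+\beta_{k+1}^2\|d_k\|^2\le\tfrac32q_{k+1}(1+\beta_{k+1}s_k).\qquad\square$$

The second algorithm first improves all objectives, and then uses this improvement as a margin within which most objectives need not be inspected. Set

$$p=2+\ln m,\qquad \tau=\lceil\sqrt{\bar m}\,\rceil,\qquad u_i(x)=F_i(x_0)-F_i(x),\qquad W(x)=\sum_{i=1}^mu_i(x)^{1-p},$$

where $W$ is used only when all $u_i(x)>0$. At such a point $z$, define

$$\underline u=\min_iu_i(z),\qquad Z=\sum_iu_i(z)^{-p},\qquad \pi_i=\frac{u_i(z)^{-p}}Z,\qquad \Lambda=\frac{3p\Gamma^2}{\underline u},\qquad h=\frac\varepsilon{8\Lambda},$$

$$\omega_i(x)=\Big(\frac{u_i(z)}{u_i(x)}\Big)^p,\qquad G_i=\omega_i\nabla F_i,\qquad G=\sum_i\pi_iG_i=\frac{\nabla W}{(p-1)Z}. \tag{3.3}$$

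If $m\le K$, let $\widehat G(x)=G(x)$. Otherwise, let $\widehat G(x)$ be the average of $G_i(x)$ over $1280\tau^2$ sampled indices. All samples are drawn afresh and independently from $\pi$.

**Algorithm 2 (randomized)**

*Step 0.* From $x_0$, perform $\lceil K/m\rceil$ steepest descent steps as in Proposition 2.3(ii), or that many cycles of Algorithm 1. If the stopping test of that method is met, return its point. Otherwise call the last point $z$, and evaluate $F(x_0)$ and $F(z)$.

*Step 1.* Form the above quantities at $z$. Set $t=0$, $y_0=z$ and $g_0=\widehat G(z)$.

*Step 2.* If $\|g_t\|>\varepsilon/4$, go to Step 3. Otherwise compute $\widehat G(y_t)$. Return $y_t$ if $\|\widehat G(y_t)\|\le\varepsilon/2$, and go to Step 1 if not.

*Step 3.* Put $y_{t+1}=y_t-hg_t/\|g_t\|$. Obtain $g_{t+1}$ by adding to $g_t$ the average of $G_i(y_{t+1})-G_i(y_t)$ over $1280\tau$ sampled indices. Increase $t$ by one. If $t<\tau$, go to Step 2.

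*Step 4.* Evaluate $F(y_\tau)$. Replace $z$ by $y_\tau$ if

$$W(y_\tau)\le\Big(1-\frac{\tau}{5000K}\Big)W(z). \tag{3.4}$$

Go to Step 1.

Individual steps of Algorithm 2 need not decrease every objective. However, $\tau\le2\sqrt K$ gives $\tau h\le\underline u/(4p\Gamma)$, so the next lemma applies to all the points $y_t$.

**Lemma 3.3.** *Under Conditions A1 and A2, every $u_i$ is positive on the ball $\|x-z\|\le\underline u/(4p\Gamma)$. On this ball, $3/4\le\omega_i\le4/3$ and $G_i$ is $\Lambda$-Lipschitz.*

*Proof.* Follow a segment from $z$ within the ball. As long as it stays in $\mathcal L$, Proposition 2.3(i) gives $|u_i(x)-u_i(z)|\le\underline u/(4p)$. Hence no $u_i$ can reach zero, and this estimate holds on the whole ball. Therefore

$$\tfrac34\le\big(1+\tfrac1{4p}\big)^{-p}\le\omega_i\le\big(1-\tfrac1{4p}\big)^{-p}\le\tfrac43 .$$

Since $u_i\ge7\underline u/8$, we have $\|\nabla\omega_i\|=p\omega_i\|\nabla F_i\|/u_i\le2p\Gamma/\underline u$. Thus $G_i$ has Lipschitz constant at most $4L/3+2p\Gamma^2/\underline u$. This is at most $\Lambda$, because $L=\Gamma^2/(2\Delta)$ and $\underline u\le\Delta$. $\square$

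## 4. Convergence analysis

**Theorem 4.1.** *Under Conditions A1 and A2, Algorithm 1 returns an $\varepsilon$-solution within $18K+1$ cycles. Each cycle uses at most $\min\{m,\lceil6K\rceil\}$ gradient evaluations and $CmK$ function evaluations. Each accepted step decreases every objective by more than $\varepsilon^2/(18L)$.*

*Proof.* By Lemma 3.2,

$$\|v(x)\|^2\le\frac{\|d_k\|^2}{s_k^2}\le\frac{3\Gamma^2}{k+1}=\frac{6K\varepsilon^2}{k+1}.$$

Thus a returned point is an $\varepsilon$-solution, and $k+1\le\lceil6K\rceil$ in every cycle. Since gradients are reused, the bounds for one cycle follow.

If Step 2 does not stop, then (3.2) gives $q_k\ge2\|d_k\|^2/(3s_k)>2\varepsilon\|d_k\|/3$. An accepted step therefore decreases every objective by at least

$$\frac{\alpha_kq_k}4=\frac{q_k^2}{8L\|d_k\|^2}>\frac{\varepsilon^2}{18L}.$$

Condition A1 allows at most $18K$ such steps. $\square$

A *round* of Algorithm 2 runs from a visit to Step 1 until the next visit or termination.

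**Lemma 4.2.** *Under Conditions A1 and A2, and conditionally on the past, a round returns a point or replaces $z$ with probability at least $1/2$.*

*Proof.* The estimator $\widehat G$ is unbiased. It is exact if $m\le K$. Otherwise $\tau^2\ge K$ and $\|G_i\|^2\le16\Gamma^2/9\le4K\varepsilon^2$. In both cases,

$$\mathbb E\|\widehat G(x)-G(x)\|^2\le\frac{4\varepsilon^2}{1280}. \tag{4.1}$$

The errors $g_t-G(y_t)$, stopped when the inner loop ends, form a martingale. By Lemma 3.3, each increment has second moment at most $(\Lambda h)^2/(1280\tau)$. The final second moment is therefore at most $5\varepsilon^2/1280$. By Doob's inequality, with probability at least $3/4$, all these errors have norm at most $\varepsilon/8$. Assume that this happens.

*Case 1: $\|g_t\|\le\varepsilon/4$ for some $t<\tau$.* Then $\|G(y_t)\|\le3\varepsilon/8$. By (4.1), the fresh estimate has error at most $\varepsilon/8$ with probability at least $4/5$. In that event the algorithm returns $y_t$.

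*Case 2: all $\tau$ steps are taken.* By (3.3), each step decreases $W/((p-1)Z)$ by at least

$$h\Big(\frac\varepsilon4-\frac\varepsilon8\Big)-\frac{\Lambda h^2}2=\frac{h\varepsilon}{16}=\frac{\underline u}{768pK}.$$

Hölder's inequality and $Z\ge\underline u^{-p}$ give $W(z)\le m^{1/p}Z^{1-1/p}\le3Z\underline u$. Hence

$$W(z)-W(y_\tau)\ge\frac{\tau Z\underline u}{1536K}\ge\frac{\tau W(z)}{4608K},$$

and (3.4) holds.

The required probability is at least $\frac34\cdot\frac45>\frac12$. $\square$

**Theorem 4.3.** *Under Conditions A1 and A2, Algorithm 2 terminates almost surely, and its output is always an $\varepsilon$-solution. After Step 0, the expected numbers of gradient and function evaluations are at most*

$$C\sqrt{\bar m}\,K\ln^2m\qquad\text{and}\qquad C(\sqrt m\,K+m\sqrt K)\ln^2m,$$

*respectively. With steepest descent, Step 0 costs at most $C(K+m)$ evaluations. With Algorithm 1, it costs at most $CK$ gradient evaluations and $CK(K+m)$ function evaluations.*

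*Proof.* By Lemma 3.3, a returned point $y$ lies in $\mathcal L$. Also, $\widehat G(y)$ is a nonnegative combination of the $\nabla F_i(y)$ with total weight at least $3/4$. Thus $\|v(y)\|\le2\varepsilon/3$.

The costs of Step 0 follow from Proposition 2.3(ii) and Theorem 4.1. If that step does not terminate, it gives $u_i(z)\ge\Delta/(18m)$ for all $i$. So initially $W(z)\le m(\Delta/(18m))^{1-p}$, whereas $W\ge m\Delta^{1-p}$ always. By (3.4), the point $z$ is replaced at most

$$\frac{5000K}\tau(p-1)\ln(18m)$$

times. By Lemma 4.2, the expected number of rounds is at most $C(K/\tau)\ln^2m$. A round uses at most $C\tau^2$ gradients and $C(m+\tau^2)\le Cm$ function values. Finally, $mK/\tau\le\max\{\sqrt mK,m\sqrt K\}$. $\square$

## 5. Lower bounds

All problems in this section start at the origin. Fix $C^\infty$ nondecreasing functions $a,b:\mathbb R\to\mathbb R$ with the following properties:

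- $a=0$ on $(-\infty,1/2]$ and $a=1$ on $[1,\infty)$;
- $b=0$ on $(-\infty,-2]$, $b(t)=2+t$ on $[-1,1]$, and $b=4$ on $[2,\infty)$.

Put $\bar a=1-a$ and $A=\max a'\ge2$.

A coordinate is *revealed* once a gradient with a nonzero entry in that coordinate has been returned. A run is *$\delta$-local* if, at each query point and at the output, every coordinate not revealed beforehand has modulus at most $\delta$. The first lemma adapts the reductions of [2].

**Lemma 5.1.** *Fix a dimension $n_0$, and consider the problems of $\mathcal F_m(L,\Delta)$ in $\mathbb R^{n_0}$, with $K=L\Delta/\varepsilon^2$.*

(i) *A deterministic method for the parameter $K$ yields a deterministic method for these problems, with the same query bounds, all of whose runs are $0$-local.*

(ii) *Let $\delta>0$. For a suitable absolute constant $C$, a randomized method for the parameter $CK$ yields a randomized procedure with the same query bounds and the following property. On each of these problems, with probability at least $1/3$, its run is $\delta$-local and outputs an $\varepsilon$-solution.*

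*Proof.* Let $B$ bound the total number of queries, and let $f$ be the problem in $\mathbb R^{n_0}$.

(i) Run the given method in dimension $n_0+B+1$, and construct orthonormal columns $U_1,\dots,U_{n_0}$ as follows. At a query $x$, set $\xi_j=\langle U_j,x\rangle$ for revealed $j$ and $\xi_j=0$ otherwise, and query $f$ at $\xi$. Choose the columns of newly revealed coordinates orthogonal to the other chosen columns and to all query points so far, including $x$. Answer with $f_i(\xi)$ or $\sum_j\partial_jf_i(\xi)U_j$.

Convert the output in the same way, and choose the remaining columns orthogonal to all these points. Then $\xi=U^\top x$ throughout. The method has therefore run on $f(U^\top x)$, which belongs to the same class. Its $\varepsilon$-solutions are mapped by $U^\top$ to $\varepsilon$-solutions of $f$.

(ii) Scale so that $L=\varepsilon=1$ and $\Delta=K$. Let $U\in\mathbb R^{n\times n_0}$ have independent Gaussian entries of mean zero and variance $1/n$. Set

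$$R=4K+2,\qquad \rho(x)=\bar a\Big(\frac{\|x\|}{2R}\Big)x,\qquad F_i(x)=f_i(U^\top\rho(x))+\tfrac14\big(\sqrt{1+\|x\|^2}-1\big).$$

Run the given method on $F$. Each query at $x$ is answered by one query of the same kind to $f$ at $\xi=U^\top\rho(x)$. Convert the output by the same map.

With probability tending to one as $n\to\infty$, the singular values of $U$ lie in $[1/2,2]$. Suppose that they do. We have $\|\rho\|\le2R$ and $\|D\rho\|\le C$, and $D\rho$ is $(C/R)$-Lipschitz. Moreover, $\|\nabla f_i(\xi)\|\le\sqrt{2K}+4R\le5R$. Hence $F\in\mathcal F_m(C,K)$.

A $\frac14$-solution $x$ of $F$ satisfies $\frac14(\sqrt{1+\|x\|^2}-1)\le K$. Thus $\|x\|<R$, and $\rho$ is the identity near $x$. Also $f(\xi)\preceq f(0)$, and $\|U\sum_i\lambda_i\nabla f_i(\xi)\|\le1/2$ for some probability vector $\lambda$. Therefore $\xi$ is a $1$-solution of $f$.

To prove locality, return to the unconditioned law of $U$. Fix $j$, and condition on the other columns and on the random seed of the method. Until $j$ is revealed, the answers depend on $U_j$ only through the numbers $\langle U_j,\rho(x)\rangle$. Orthonormalize the successive vectors $\rho(x)$, up to and including the revealing query, or up to the output if there is none.

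Each new unit vector is determined by the earlier inner products. Conditionally on these, the component of $U_j$ orthogonal to the earlier vectors is still centered Gaussian. So the new inner product has second moment $1/n$. The projection of $U_j$ onto the span of all these vectors thus has expected squared norm at most $(B+1)/n$. By Markov's inequality and a union bound, locality fails with probability at most

$$\frac{4R^2n_0(B+1)}{n\delta^2}.$$

It remains to take $n$ large enough. $\square$

We first count all evaluations.

**Theorem 5.2.** *If $K$ exceeds an absolute constant, then $N^{\rm det}\ge cmK$ and $N^{\rm ran}\ge cm\sqrt K$.*

*Proof.* Let $S_1,\dots,S_T\subset[m]$ and $\theta\ge1$. Suppose that some probability vector $\pi$ satisfies $\theta\pi(S_t)\ge1$ for every $t$. For $z,w\in\mathbb R^T$, with the convention $z_0=1$, put

$$\phi(z,w)=\sum_{t=1}^T\big[-w_t+\bar a(z_{t-1})b(w_t)\big].$$

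Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(s)=\min\{1,(9+s/T)_+\}$. Then $\Psi(s)\ge\max\{s,-9T\}$, and $\Psi'(s)=1$ for $s\ge-8T$. Consider the objectives

$$f_i=\Psi(\phi)+\sum_{t=1}^T\Big[(z_t-1)_+^2+\theta\,\mathbf 1_{S_t}(i)(w_t-z_t-1)_+^2\Big].$$

We have $\|\nabla\phi\|^2\le CT$, $\|\nabla^2\phi\|\le C$ and $f_i(0)\le2T$. Since $\Psi'$ is $(1/T)$-Lipschitz, it follows that $f\in\mathcal F_m(C\theta,11T)$.

*Location of solutions.* We use $s_+^2\ge2s-1$ and $\sum_tw_t\ge-\phi$. On the level set, they give

$$2T\ge\sum_i\pi_if_i\ge\phi+\sum_t(2w_t-6)\ge-\phi-6T.$$

Hence $\Psi'(\phi)=1$ there. If $t$ is the first index with $z_t<1$, then $(\partial_{w_t}+\partial_{z_t})f_i\le-1$ for every $i$. By (2.1), this implies $\|v\|\ge1/\sqrt2$. Thus every $\frac12$-solution has $z_t\ge1$ for all $t$.

*Information in a $\frac12$-local run.* If $z_t$ is unrevealed, then

$$\partial_{z_t}f_i=-2\theta\,\mathbf 1_{S_t}(i)(w_t-z_t-1)_+.$$

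This vanishes unless $w_t$ is revealed and $i\in S_t$. If $w_t$ is also unrevealed, the answer does not depend on $S_t$, and $\partial_{w_t}f_i=-\Psi'(\phi)a(z_{t-1})$. By induction, the coordinates are revealed in the order $w_1,z_1,w_2,z_2,\dots$, at most one per query.

*Deterministic methods.* Take $\theta=2$ and $\pi=e/m$, and apply Lemma 5.1(i). After $w_t$ is revealed, answer the next $\lfloor m/2\rfloor$ queries as if their indices were outside $S_t$. Then define $S_t$ as the complement of those indices. If the method stops earlier, complete the sets consistently.

Every $S_t$ has at least $m/2$ elements, and all answers agree with the resulting problem. Revealing $z_T$ takes at least $T\lfloor m/2\rfloor$ queries. Taking $T=\lfloor cK\rfloor$ proves the first bound.

*Randomized methods.* Take $\theta=T$ and $S_t=\{i_t\}$, where the $i_t$ are independent and uniform in $[m]$. Let $\pi$ be their empirical distribution. Apply Lemma 5.1(ii), fix the random seed, and stop the run before any query that violates $\frac12$-locality.

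Divide the queries into consecutive stages, where stage $t$ ends at its first query with index $i_t$. By induction, $z_t$ is unrevealed before each query of stage $t$. Thus the earlier stages are determined by $i_1,\dots,i_{t-1}$. The indices queried in stage $t$, until $i_t$ is met, also follow a sequence determined by $i_1,\dots,i_{t-1}$. Consequently, stage $t$ ends within $m/16$ queries with probability at most $1/16$.

A successful local run completes all $T$ stages. If it uses fewer than $mT/32$ queries, more than $T/2$ stages end within $m/16$ queries. By Markov's inequality, this has probability at most $1/8$. Averaging over the seed and comparing with Lemma 5.1(ii), we see that the query bound is at least $mT/32$. Taking $T=\lfloor c\sqrt K\rfloor$ completes the proof. $\square$

For gradient bounds, we must prevent the weights in the criticality condition from concentrating on a few objectives. Put $c_0=1/(32(1+12A))$.

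**Lemma 5.3.** *Let $\varphi,\psi_1,\dots,\psi_m$ be $L$-smooth functions of $z$ such that*

$$\varphi(0)-\inf\varphi\le\Delta,\qquad |\psi_i|\le\Delta,\qquad L\Delta\ge m\ln m.$$

*There are functions $\chi_i,H_i$ of $y\in\mathbb R^m$, depending only on $m$ and $\Delta$, such that the objectives*

$$f_i(z,y)=\varphi(z)+\chi_i(y)\psi_i(z)+H_i(y)$$

*form a problem in $\mathcal F_m(CL,C\Delta)$. At every $c_0$-solution, there is $\mu\in\mathbb R^m_+$ with*

$$\Big\|\nabla\varphi(z)+\sum_i\mu_i\nabla\psi_i(z)\Big\|\le c_0,\qquad \|\mu\|\le\frac3{\sqrt m},\qquad \mu(S)\ge2c_0\ \text{ whenever }|S|\ge\frac m2. \tag{5.1}$$

*Proof.* Fix a smooth nonincreasing function $\vartheta\ge-10$, with bounded second derivative, such that $\vartheta(s)=-s$ for $s\le9$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. With $p=2+\ln m$, set

$$D=2A\Delta,\qquad \eta=\frac{\sqrt m}D\Pi y,\qquad P(\eta)=2a\big(\|(\eta-8e)_+\|_p\big),$$

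$$\chi_i=\bar a(\eta_i-7),\qquad H_i=D\big[\vartheta(\eta_i)+\chi_iP(\eta)\big].$$

*Smoothness and gaps.* Where $x_+\ne0$, the convex function $\|x_+\|_p$ is twice differentiable. Its gradient is nonnegative, with Euclidean norm at most $1$ and, by Hölder's inequality, $\ell_1$-norm at most $m^{1/p}\le3$. Its Hessian has norm at most $(p-1)/\|x_+\|_p$. Therefore

$$\partial_jP\ge0,\qquad \sum_j\partial_jP\le6A,\qquad \|\nabla^2P\|\le Cp.$$

It follows that $\|\nabla^2H_i\|\le Cpm/D\le CL$. We also have

$$\|\nabla\chi_i\|\le C\sqrt{L/\Delta},\qquad \|\nabla^2\chi_i\|\le CL/\Delta,\qquad \|\nabla\psi_i\|\le2\sqrt{L\Delta}.$$

By the product rule, $f_i$ is $CL$-smooth. Its initial gap is at most $3\Delta+10D$.

*The level set.* Since $H_i(0)=0$, every point of the level set has $H_i\le3\Delta\le D$ for all $i$. Hence $\eta_i\ge-1$. As $\sum_i\eta_i=0$, the set $I=\{i:\eta_i\le7\}$ has at least $7m/8$ elements. Some index has $\eta_i\le0$, and for that index $H_i\le D$ gives $P\le1$. Thus $\eta_j<9$ and $\vartheta'(\eta_j)=-1$ for every $j$.

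*The weights.* At a $c_0$-solution, choose a probability vector $\lambda$ with $\|\sum_i\lambda_i\nabla f_i\|\le c_0$. Put $\mu_i=\lambda_i\chi_i$. The $z$-part of this inequality is the first assertion of (5.1).

The $y$-part of the weighted gradient is $-\sqrt m\,\Pi$ applied to the vector with entries $k_j\lambda_j-\mu([m])\partial_jP$, where

$$k_j=1+a'(\eta_j-7)\big(P+\psi_j(z)/D\big)\ge\tfrac12 .$$

Hence there are $\nu\in\mathbb R$ and $r\in e^\perp$ such that

$$k_j\lambda_j=\nu+\mu([m])\,\partial_jP+r_j,\qquad \|r\|_1\le\sqrt m\,\|r\|\le c_0. \tag{5.2}$$

If $\mu_j>0$, then $\eta_j<8$ and $\partial_jP=0$. If $j\in I$, then $k_j=\chi_j=1$ and $\partial_jP=0$. Therefore

$$\mu_j\le2(\nu_++|r_j|)\quad(j\in[m]),\qquad \mu_j=\nu+r_j\quad(j\in I). \tag{5.3}$$

Summing (5.2) and using (5.3), we obtain

$$\tfrac12\le(1+12A)m\nu_++12Ac_0.$$

Thus $m\nu\ge8c_0$. Summing the equality in (5.3) over $I$ gives $m\nu\le8(1+c_0)/7$. Consequently, $\sqrt m\|\mu\|\le2(m\nu+c_0)\le3$. Finally, if $|S|\ge m/2$, then $|S\cap I|\ge3m/8$, and $\mu(S)\ge3m\nu/8-c_0\ge2c_0$. $\square$

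**Theorem 5.4.** *If $K\ge Cm\ln m$, then $N_g^{\rm det}\ge cmK$.*

*Proof.* Let $T\ge m\ln m$, and let $S_1,\dots,S_T\subset[m]$ each have at least $m/2$ elements. For $z\in\mathbb R^T$, with $z_0=1$, put

$$\varphi(z)=\sum_t(-z_t-\tfrac12)_+^2,\qquad \psi_i(z)=-\sum_ta(z_{t-1})\,b\big(\mathbf 1_{S_t}(i)z_t\big).$$

Apply Lemma 5.3 with $L=C$ and $\Delta=4T$.

All partial derivatives of $\varphi$ and $\psi_i$ are nonpositive. Suppose that $t$ is the first index with $z_t<1$ at a $c_0$-solution. If $z_t\le-1$, then $\partial_t\varphi\le-1$. Otherwise $\sum_i\mu_i\partial_t\psi_i\le-\mu(S_t)\le-2c_0$. Both cases contradict (5.1). Hence every $c_0$-solution has $z_T\ge1$.

Consider a $0$-local run, as provided by Lemma 5.1(i). While $z_t$ is unrevealed, function values do not depend on $S_t$. A gradient depends on $S_t$ only through the entry

$$\partial_{z_t}f_i=-\chi_i(y)\,a(z_{t-1})\,\mathbf 1_{S_t}(i).$$

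Once $z_{t-1}$ is revealed, or from the start if $t=1$, answer the next $\lfloor m/2\rfloor$ gradient queries as if their indices were outside $S_t$. Complete the sets as in Theorem 5.2. Revealing $z_T$ then takes at least $T\lfloor m/2\rfloor$ gradient queries. It suffices to take $T=\lfloor cK\rfloor$. $\square$

**Theorem 5.5.** *If $K\ge Cm\ln m$, then $N_g^{\r{m}\,}$, that is, the randomized gradient complexity $N_g^{\rm ran}$, is at least $c\sqrt m\,K$.*

*Proof.* For $x,\mu\in\mathbb R^m$, define

$$r(x)=\operatorname{dist}\big(x,[-m^{-1/2},m^{-1/2}]^m\big),\qquad \zeta(x)=\frac8m\sum_{j=1}^ma(\sqrt m\,x_j),$$

$$\ell_\mu(x)=-\sqrt m\,\langle\mu,x\rangle\,\bar a\big(r(x)^2/2\big).$$

Write $\ell_i$ when $\mu$ is the $i$-th unit vector, and $\bar\ell$ when $\mu=e/m$.

The function $r^2$ is $2$-smooth, and its gradient has norm $2r$. The function $\zeta$ and its first two derivatives are bounded in norm by $C$. Since $\|x\|<3$ on the support of $\ell_\mu$,

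$$|\ell_\mu|\le3\sqrt m\|\mu\|,\qquad \|\nabla\ell_\mu\|\le C\sqrt m\|\mu\|,\qquad \ell_\mu\text{ is }C\sqrt m\|\mu\|\text{-smooth}. \tag{5.4}$$

Let $T\ge\sqrt m\ln m$, and let $z=(z_1,\dots,z_T)$ consist of blocks $z_t\in\mathbb R^m$. Put $\zeta_t=\zeta(z_t)$ and

$$\sigma_t(z)=\bar a(\zeta_t)\ \bar a\Big(\sum_{s<t}(2-\zeta_s)_+^2\Big).$$

The inner sum is nonnegative and $C$-smooth, since its terms use separate blocks. Its gradient is therefore bounded by $C$ wherever its value is at most $1$. Hence $\sigma_t$ is $C$-smooth and $\|\nabla\sigma_t\|\le C$.

If $\sigma_t>0$, then $\zeta_t<1<\zeta_s$ for all $s<t$. So at each point at most one $\sigma_t$ is positive, and the others vanish together with their gradients. With an absolute constant $M$ to be chosen, define

$$\psi_i=\sum_t\sigma_t\,\ell_i(z_t),\qquad \varphi=\sum_t\Big[-9\sigma_t+a(\zeta_t)\big(\bar\ell(z_t)-21\big)+Mr(z_t)^2\Big].$$

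When gradients at two points are compared, at most two terms containing a $\sigma_t$ contribute. The remaining terms use separate blocks. Thus these functions are $C\sqrt m$-smooth. Also $|\psi_i|\le3\sqrt m$ and $\varphi(0)-\inf\varphi\le24T$. Apply Lemma 5.3 with $L=C\sqrt m$ and $\Delta=24T$.

*Location of solutions.* At a $c_0$-solution, take $\mu$ from (5.1), and consider

$$\Phi=\varphi+\sum_i\mu_i\psi_i=\sum_t\Big[\sigma_t\big(\ell_\mu(z_t)-9\big)+a(\zeta_t)\big(\bar\ell(z_t)-21\big)+Mr(z_t)^2\Big].$$

Then $\|\nabla\Phi\|\le c_0$ at this point, $|\ell_\mu|\le9$ and $|\bar\ell|\le3$. By (5.4), the terms without $M$ contribute at most an absolute constant $C_1$ to the gradient in any one block. Choose $M=C_1+1$. Then $2Mr(z_t)\le C_1+c_0$, so $r(z_t)<1$. In particular, $\ell_\mu$ and $\bar\ell$ are linear near each $z_t$.

Suppose that $t$ is the first index with $\zeta_t<2$. The set $S=\{j:\sqrt m\,z_{t,j}<1\}$ has more than $3m/4$ elements. Let a dot denote differentiation along $m^{-1/2}\mathbf 1_S$ in block $t$. This direction has norm at most $1$. Along it, $r(z_t)^2$ has nonpositive derivative, and

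$$\dot\zeta_t\ge0,\qquad \dot\ell_\mu=-\mu(S)\le-2c_0,\qquad \dot{\bar\ell}=-|S|/m\le-2c_0.$$

The summands of $\Phi$ with $s<t$ do not depend on $z_t$. Those with $s>t$ have derivative $\dot\sigma_s(\ell_\mu(z_s)-9)\le0$, since $\dot\sigma_s\ge0$. Moreover, $\sigma_t=\bar a(\zeta_t)$ as $z_t$ varies. Therefore

$$\dot\Phi\le\bar a(\zeta_t)\dot\ell_\mu+a(\zeta_t)\dot{\bar\ell}+a'(\zeta_t)\dot\zeta_t\big(\bar\ell(z_t)-\ell_\mu(z_t)-12\big)\le-2c_0,$$

a contradiction. Thus $\zeta_t\ge2$ for all $t$. Every block of a $c_0$-solution consequently has at least $m/4$ coordinates greater than $\delta=1/(2\sqrt m)$.

*Information in a $\delta$-local run.* The derivatives of $r^2$ and $\zeta$ vanish in every unrevealed coordinate $z_{t,j}$. In such a coordinate,

$$\partial_{z_{t,j}}f_i=-\bar a\big(r(z_t)^2/2\big)\Big[\sqrt m\,\chi_i(y)\,\sigma_t\,\mathbf 1_{\{i\}}(j)+\frac{a(\zeta_t)}{\sqrt m}\Big].$$

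Call a block *closed* while at most $m/16$ of its coordinates are revealed. In a closed block, $\zeta_t\le1/2$ and $a(\zeta_t)=0$. Since at most one $\sigma_t$ is positive, a gradient query reveals at most one coordinate among all closed blocks together. Function queries reveal none.

No block is closed at the end of a successful local run. Such a run therefore makes more than $mT/16$ gradient queries. Lemma 5.1(ii), with $T=\lfloor cK/\sqrt m\rfloor$, proves the theorem. $\square$

We can now state the main result.

**Theorem 5.6.** *There are absolute constants $c,C,K_0>0$ such that, for all $m\ge2$ and $K=L\Delta/\varepsilon^2\ge K_0$, the complexities of Definition 2.2 satisfy*

$$c\,mK\le N^{\rm det}\le C\,mK,$$

$$c\,\frac{\min\{m,K\}K}{\ln m}\le N_g^{\rm det}\le C\min\{m,K\}K,$$

$$c\,\frac{\sqrt m\,K+m\sqrt K}{\sqrt{\ln m}}\le N^{\rm ran}\le C(\sqrt m\,K+m\sqrt K)\ln^2m,$$

$$c\,\frac{\min\{m,K\}^{1/2}K}{\sqrt{\ln m}}\le N_g^{\rm ran}\le C\min\{m,K\}^{1/2}K\ln^2m.$$

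*If $K\ge Cm\ln m$, the logarithms in the lower bounds can be omitted.*

*Proof.* The deterministic upper bounds are Proposition 2.3(ii) and Theorem 4.1. For the randomized upper bounds, stop Algorithm 2 after twice the bound on its expected number of rounds. It then succeeds with probability at least $1/2$. In Step 0, use steepest descent to bound $N^{\rm ran}$, and Algorithm 1 to bound $N_g^{\rm ran}$.

The lower bound for $N^{\rm det}$ is Theorem 5.2. Let $C_0\ge1$ be a constant for which Theorems 5.4 and 5.5 hold when $K\ge C_0m\ln m$. Put

$$m'=\max\Big\{2,\Big\lfloor\frac{\bar m}{2C_0\ln m}\Big\rfloor\Big\}.$$

For $K_0\ge2C_0$, we have $K\ge C_0m'\ln m'$ and $\bar m/(4C_0\ln m)\le m'\le m$. Apply those theorems with $m'$ objectives, and use Proposition 2.3(iii). This gives both gradient lower bounds.

Next, $N^{\rm ran}\ge\max\{N_g^{\rm ran},cm\sqrt K\}$ by Theorem 5.2. Since $m\sqrt K\ge\sqrt mK$ when $m\ge K$, the remaining lower bound follows. If $K\ge C_0m\ln m$, we may take $m'=m$, which proves the last assertion. $\square$

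## 6. Conclusions

For smooth nonconvex MOPs with bounded initial gaps, we have determined, up to logarithmic factors in $m$, the cost of finding an approximate Pareto critical point in the initial level set. Among deterministic methods, steepest descent has the optimal order of total cost, while the one-gradient DY method is nearly optimal in gradient evaluations. Randomization reduces both costs by a factor $\min\{m,K\}^{1/2}$, up to logarithms.

The lower bounds use high-dimensional problems and charge each objective separately. They do not cover a fixed dimension, or a model in which the gradient of an arbitrary weighted sum has unit cost. The exact logarithmic factors and the numerical performance of the two algorithms remain to be studied.
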